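# One Exchange Suffices: A Short Proof of Subset Selection Consistency in Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Zhu, Zhu, Wang and Zhang (2023) select variables in a high-dimensional single index model by running a splicing algorithm on the ranks of the responses. Their main results state that the algorithm covers the true support when the working size is large enough, and that an information criterion then selects this support exactly. We give a short proof of both results. It uses one concentration event, the exchange of one pair of variables, and one inequality that treats underfitting and overfitting together. It applies to every initial set and every maximum splicing size, and it gives failure probabilities at least as small as the original ones. The printed statements need a few repairs, chiefly that the linearity condition must cover the irrelevant predictors as well. Counterexamples show that none of the repairs can be omitted.

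## 1 Introduction

A single index model relates a response $Y\in\mathbb R$ to predictors $X\in\mathbb R^p$ through

$$Y=g(\boldsymbol b^\top X,e),$$

where $g$ is unknown and $e$ is independent of $X$. When $\boldsymbol b$ is sparse, one wants to find its support. Wang and Zhu (2015) and Rejchel and Bogdan (2020) do so by applying the LASSO to the ranks of the responses. The RankABESS method of Tang et al. (2023) applies the splicing algorithm of Zhu et al. (2020) instead. Theorems 1 and 2 of Tang et al. assert its subset selection consistency, and they are the subject of this paper.

Existing analyses of splicing argue that a set which misses a relevant variable cannot be terminal (Zhu et al., 2020; Zhang et al., 2023; Zhu et al., 2024). The usual argument exchanges a block as large as the set of missed variables. It must then track the relevant and irrelevant variables that enter, leave or stay, in order to show that the excess loss contracts. Ranks bring a second difficulty, their dependence, which Rejchel and Bogdan (2020) handle with U-statistics. The version of Tang et al. available to us omits its appendix, so our comparison of techniques rests on its main text and on these related works.

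Our proof has three steps.

1. **Ranks.** The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality replaces the ranks by independent variables. All further reasoning is deterministic, on a single event.
2. **Splicing.** We examine only the exchange of size one. Its gain is bounded below in terms of the largest forward importance and the smallest backward importance, and we compare each of these with an average. We never need to know whether the two exchanged variables are relevant.
3. **Model size.** One coordinatewise quadratic bound compares the true support with all competitors at once.

The ingredients have precedents. Single exchanges were analyzed for other algorithms by Shalev-Shwartz et al. (2010), Jain et al. (2011), Vats and Baraniuk (2013) and Axiotis and Sviridenko (2020). The idea of comparing extreme coordinates with averages comes from this literature, and the replacement algorithm in the last of these papers is the closest to Step 2. Our two estimates from the normal equations are of the kind used by Huang et al. (2018) and Zhu et al. (2020). Using DKW for ranks is classical; see Lei (2024) for a recent instance. Our contribution is to show that the spectral condition designed for block exchanges already makes a single exchange succeed, and to build a short complete proof on that fact. The only results it imports are the Bernstein and DKW inequalities.

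Sections 2 and 3 describe the model and the algorithm. Section 4 states the theorems and explains how they differ from the printed versions, and Section 5 gives the counterexamples behind those differences. Section 6 concludes. The proofs are in the Appendix, which does not depend on Section 5.

## 2 Notation and Settings

### 2.1 Notations

Index sets used as subscripts denote subvectors and submatrices. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. On $\mathbb R^n$ we also write $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. Inside these expressions, a random variable stands for the vector of its $n$ sample values.

Let $\mathcal A^\star=\operatorname{supp}(\boldsymbol b)$ and $s^\star=|\mathcal A^\star|\ge1$, and let $p\ge2$. The law of $(X,Y)$ may depend on $n$.

### 2.2 Identification of Index Direction

Let $\mathbb EX=0$ and $\Sigma=\mathbb E[XX^\top]$. We assume throughout:

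- **(A1)** $\Sigma_{jj}=1$ for every $j$, and $\Sigma_{\mathcal A^\star,\mathcal A^\star}$ is invertible.
- **(A2′)** $\mathbb E[X\mid \boldsymbol b^\top X]$ is linear in $\boldsymbol b^\top X$.

Condition (A2′) is the standard linearity condition (Li and Duan, 1989; Rejchel and Bogdan, 2020, Assumption 2), and elliptical designs satisfy it. The printed Condition (A2) of Tang et al. imposes it only on $X_{\mathcal A^\star}$. Under that version both theorems are false (Example 1).

Put $F(y)=\mathbb P(Y\le y)$. The target parameter $\beta^\star$ of Tang et al. vanishes off $\mathcal A^\star$ and satisfies $\beta^\star_{\mathcal A^\star}=\Sigma_{\mathcal A^\star,\mathcal A^\star}^{-1}\mathbb E[X_{\mathcal A^\star}F(Y)]$. Define

$$\varepsilon=F(Y)-\tfrac12-X^\top\beta^\star,\qquad \sigma^2=\mathbb E\varepsilon^2 .$$

The next fact is known (see Rejchel and Bogdan, 2020, Theorem 1). We reprove it in the Appendix.

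**Proposition 1.** *Under (A1) and (A2′), $\beta^\star=\kappa\boldsymbol b$ for a scalar $\kappa$, and $\mathbb E[X\varepsilon]=0$.*

Like Tang et al., we assume $\kappa\ne0$.

## 3 Methodology

Let $(\boldsymbol x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. Write $\boldsymbol X$ for the design matrix and $C=\boldsymbol X^\top\boldsymbol X/n$. If $F_n$ is the empirical distribution function of the responses, the centered ranks are $z_i=F_n(y_i)-1/2$. The loss and its negative gradient are

$$l(\beta)=\tfrac12\|z-\boldsymbol X\beta\|_n^2,\qquad d(\beta)=\boldsymbol X^\top(z-\boldsymbol X\beta)/n,$$

so that

$$l(\beta+u)-l(\beta)=\tfrac12u^\top Cu-d(\beta)^\top u. \tag{1}$$

Let $\widehat\beta^{\mathcal A}$ minimize $l$ over vectors supported in $\mathcal A$, and put $L(\mathcal A)=l(\widehat\beta^{\mathcal A})$. The normal equations say that $d(\widehat\beta^{\mathcal A})$ vanishes on $\mathcal A$. The oracle estimator is $\widehat\beta^o=\widehat\beta^{\mathcal A^\star}$. The backward and forward importances are

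$$\xi_i=\tfrac12C_{ii}(\widehat\beta^{\mathcal A}_i)^2\quad(i\in\mathcal A),\qquad \zeta_j=\frac{d_j(\widehat\beta^{\mathcal A})^2}{2C_{jj}}\quad(j\notin\mathcal A).$$

The two algorithms of Tang et al. are as follows, with ties broken arbitrarily.

**Algorithm 1 (RankBESS).** The inputs are a size $s$, a maximum splicing size $k_{\max}\ge1$ and a threshold $\tau_s\ge0$.

1. Let $\mathcal A$ consist of the $s$ indices with the largest values of $|\langle X_j,z\rangle_n|/\|X_j\|_n$.
2. For $k=1,\dots,k_{\max}$, form $\widetilde{\mathcal A}$ by exchanging the $k$ members with the smallest $\xi_i$ for the $k$ nonmembers with the largest $\zeta_j$. As soon as $L(\mathcal A)-L(\widetilde{\mathcal A})>\tau_s$, replace $\mathcal A$ by $\widetilde{\mathcal A}$ and restart this step.
3. If no $k$ is accepted, return $\widehat{\mathcal A}_s=\mathcal A$.

**Algorithm 2 (RankABESS).** Run Algorithm 1 for $s=1,\dots,s_{\max}$. Among the resulting sets, return one that minimizes

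$$\operatorname{GIC}(\mathcal A)=n\log L(\mathcal A)+|\mathcal A|\,\Pi,\qquad \Pi=\log p\,\log\log n,$$

together with its fitted coefficients.

**Remark 1.** Tang et al. display the loss without the factor $1/(2n)$, although their formulas for $\xi_i$ and $\zeta_j$ presuppose it. The choice affects only the scale of $\tau_s$, and we treat both readings below.

## 4 Theory

Let $b^\star=\min_{j\in\mathcal A^\star}(\beta_j^\star)^2$ and $r_s=(s\Pi+\sqrt{n\log p})/n$. The conditions are numbered as in Tang et al.

**(C1)** For $k\le 2s$, the principal submatrices of $\Sigma$ of order at most $k$ have their eigenvalues in $[m_k^0,M_k^0]$. We write $\nu_s^0$ for the maximum of $\|\Sigma_{\mathcal A,\mathcal B}\|$ over disjoint sets of size at most $s$.

**(C2)** For some $\delta_s,\Delta\in(0,1)$, the numbers $m_s=m_s^0-\delta_s$, $M_s=M_s^0+\delta_s$ and $\nu_s=\nu_s^0+\delta_s$ satisfy

$$\phi_s=\frac{2\left(1+\frac{1+\delta_s}{1-\delta_s}\right)^2M_s\left\{(1+\Delta)\frac{\nu_s}{m_s}\left(1+\frac{\nu_s}{m_s}\right)\right\}^2}{(1-\Delta)\left(m_s-\nu_s^2/m_s\right)}<1,$$

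where $m_s$ and the denominator are understood to be positive.

**(C3)** The vector $X_{\mathcal A^\star}$ is jointly subgaussian and each remaining $X_j$ is subgaussian, all with coefficient at most a constant $\omega$.

**(C4′)** $\tau_s\le b^\star/100$.

**(C5)** $s^2\log p=o(n)$.

**(C6)** $b^\star=\Omega(r_s)$.

The printed Condition (C4) is $\tau_s=\Theta(r_s)$. For the loss as displayed by Tang et al., this is a threshold of order $r_s/n$ on our scale, so (C4) and (C6) imply (C4′) for large $n$. For the normalized loss, (C4′) says that the constant in (C6) is large relative to the one in (C4). Some such relation is necessary (Example 3).

**Theorem 1.** *Let $s\ge s^\star$ and assume (C1)–(C3) and (C4′). For every $k_{\max}\ge1$ and every rule for choosing the initial set of size $s$, the output of Algorithm 1 satisfies*

$$\mathbb P(\mathcal A^\star\not\subseteq\widehat{\mathcal A}_s)\le4p\exp\left(-K\frac{nb^\star}{s}\right)+4p\exp\left(-K\frac n{s^2}\right),$$

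*where $K>0$ depends only on $\omega$. If (C5) and (C6) also hold, this bound tends to zero. In that case $\mathbb P(\widehat{\mathcal A}_s=\mathcal A^\star)\to1$ when $s=s^\star$.*

**Remark 2.** The printed bound is

$$O\left(p\exp\left\{-nK_{s,1}\tfrac{b^\star}{s}\vee\sqrt{\tfrac{b^\star}{s}}\right\}\right)+O\left(p^2\exp\left\{-K_{s,2}\tfrac n{2s^2}\right\}\right).$$

We read the first term as in Bernstein's inequality, where the slower of the two rates applies. Theorem 1 implies this bound. With the faster rate, no selection procedure could satisfy it (Example 2).

The choice of the model size needs one more condition.

**(G)** $nb^\star\ge\Pi$, and $\sigma^2$ is bounded away from zero.

The first part only fixes a constant in (C6). It follows from (C6) with any constant, for large $n$, if $s\to\infty$ or if $\log p\,(\log\log n)^2=o(n)$. The second part keeps the argument of the logarithm in the GIC away from zero. Neither part appears in the printed theorem, and neither can be dropped (Examples 3 and 4).

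For Gaussian designs the second part is automatic. Indeed, $\mathbb P\{F(Y)>3/4\}\ge1/4$, so $F(Y)-1/2$ has $L^2$ norm at least $1/8$. If $\sigma<1/16$, the Gaussian variable $X^\top\beta^\star$ therefore has standard deviation at least $1/16$. Then $\sigma^2\ge\mathbb E(|X^\top\beta^\star|-1/2)_+^2$ exceeds an absolute positive constant.

**Theorem 2.** *Let $s_{\max}\ge s^\star$. Assume (C1), (C2), (C5) and (C6) with $s=s_{\max}$, (C4′) with $s=s^\star$, and (C3) and (G). For every $\alpha>0$, with probability $1-o(p^{-\alpha})$, the set $\mathcal A^\star$ is the unique minimizer of the GIC among all sets of size at most $s_{\max}$, and Algorithm 2 returns $\mathcal A^\star$ and $\widehat\beta^o$.*

**Remark 3.** Conditions (C7) and (C8) of Tang et al. are not needed. Conditions (C1) and (C2) are used only through the weaker inequality $\nu_s^0\le0.3\,m_s^0$. The response may be discrete and need not have any moments.

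## 5 Counterexamples

In each example, the printed hypotheses hold and the printed conclusion fails. Throughout, $U$ is uniform on $[-1,1]$ and $e\sim N(0,1)$.

**Example 1 (linearity only on $\mathcal A^\star$).** Let $p=n$ and

$$X_1=\sqrt{27}\,U^{13},\qquad X_2=(5\sqrt3\,U-3X_1)/4,\qquad Y=X_1 .$$

Let the other predictors be independent random signs. Then $\Sigma=I$, $\mathcal A^\star=\{1\}$ and $b^\star=0.03$, and the printed (A2) is trivial. The correlations of $F(Y)-1/2=U/2$ with the predictors are $3/5,4/5,0,\dots,0$. With probability tending to one, Algorithm 1 with $s=1$ therefore starts at $\{2\}$. It stays there, because its initial singleton minimizes $L$ among all singletons. Hence neither algorithm returns $\{1\}$.

**Example 2 (the exponent).** Let $p=n$, $s=1$, $X\sim N(0,I)$ and $Y=n^{-1/6}X_j+e$, where $j$ is $1$ or $2$. Then $b^\star\asymp n^{-1/3}$, and the two laws of the sample have Kullback–Leibler divergence $n^{2/3}$. Any test between two laws with divergence $D$ errs under one of them with probability at least $\exp(-D)/4$ (Tsybakov, 2009, Theorem 2.2). The faster rate in Remark 2 would give an error probability of $\exp\{-\Omega(n^{5/6})\}$, which is impossible.

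**Example 3 (the constants).**

(a) Let $p=n$, $s=2$ and $X\sim N(0,\Sigma)$, where $\Sigma$ is the identity except that $\Sigma_{12}=\Sigma_{21}=-0.1$. Take $Y=a(X_1+0.1X_2)+e$, with $a$ chosen so that $b^\star=\sqrt{\log p/n}$. The variables $X_2,\dots,X_p$ are i.i.d. and independent of $Y$, so the initial set contains $2$ with probability at most $2/(p-1)$.

The only nonzero entry of $\Sigma\beta^\star$ has modulus $9.9\sqrt{b^\star}$. Uniformly over pairs $\mathcal A$, it follows that $l(0)-L(\mathcal A)\le\{9.9^2/1.8+o_P(1)\}b^\star$. The threshold $\tau_2=100b^\star=\Theta(r_2)$ on the normalized loss thus blocks every exchange with probability tending to one.

(b) Let $X\sim N(0,I)$, $Y=a(X_1+X_2)+e$, $s_{\max}=3$ and $\log p\sim n/(\log\log n)^2$. Choose $a$ so that $b^\star=\Pi/(100n)$, which is of order $r_3$. Then $L(\mathcal A^\star)\to1/24$ and $l(0)-L(\mathcal A^\star)\sim b^\star$ in probability. Since $L(\{j\})\le l(0)$,

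$$\max_j\operatorname{GIC}(\{j\})-\operatorname{GIC}(\mathcal A^\star)\le\{0.24+o_P(1)\}\Pi-\Pi .$$

So $\mathcal A^\star$ is rejected with probability tending to one.

**Example 4 (vanishing residual variance).** Let $p=\lceil\log\log n\rceil$, $s_{\max}=2$ and $G=\{|U|>1-n^{-1/2}\}$. Put $X_1=\sqrt3\,U$, and let $Y=-U$ on $G$ and $Y=U$ elsewhere. For $j\ge2$ put $X_j=R_jv$, where the $R_j$ are independent random signs. Here $v^2=\frac12\log n$ on $G$, and off $G$ it is the constant that makes $\mathbb Ev^2=1$. Then $\Sigma=I$, (A2′) holds, $\mathbb E\exp(X_j^2)\le4$ for $j\ge2$ and large $n$, and $b^\star\to1/12$.

The number $N$ of observations in $G$ satisfies $N\sim\sqrt n$ in probability. Since $Y$ is uniform, DKW shows that the oracle residuals are

$$\widehat\varepsilon_i=-U_i\mathbb I(G_i)+O_P(n^{-1/2})$$

uniformly in $i$. Hence $\|\widehat\varepsilon\|^2\sim N$. Given the $U_i$, the quantity $\boldsymbol X_j^\top\widehat\varepsilon$ is a weighted sum of independent signs. With probability tending to one, $N$ of its weights exceed $a=\frac12\sqrt{\log n}$ in modulus.

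Such a sum lies in a given open interval of length $2a$ with probability at most $N^{-1/2}$ (Erdős, 1945). So $(\boldsymbol X_j^\top\widehat\varepsilon)^2\ge N\sqrt{\log n}$ for all $j\ge2$, except with conditional probability $O(p(\log n)^{-1/4})$. With probability tending to one, every $j\ge2$ then satisfies

$$n\log\frac{L(\{1\})}{L(\{1,j\})}\ge\frac{n(\boldsymbol X_j^\top\widehat\varepsilon)^2}{\|\boldsymbol X_j\|^2\|\widehat\varepsilon\|^2}\ge\tfrac12\sqrt{\log n}>\Pi .$$

By Theorem 1, $\widehat{\mathcal A}_2$ is one of these pairs with probability tending to one. The GIC then prefers it to $\mathcal A^\star=\{1\}$.

## 6 Conclusion and Discussion

The consistency of RankABESS rests on one property of its output: the first exchange that the algorithm tries has been rejected. Larger exchanges and the screening step may help in practice, but the guarantee does not use them. The ranks enter the argument only through one uniform approximation and the bound $|z_i|\le1/2$.

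We have not optimized the numerical constants. Nor have we revisited the separate results of Tang et al. on asymptotic normality and running time.

## Appendix: Proofs

We use two published inequalities.

- **Bernstein** (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). If $V$ and $W$ have subgaussian norms at most $B$, then $\mathbb P(|\langle V,W\rangle_n-\mathbb E[VW]|>t)\le2\exp(-c_Bnt^2)$ for $0<t\le1$, where $c_B>0$ depends only on $B$.
- **DKW** (Massart, 1990). For any distribution function $F$ and any $t>0$, $\mathbb P(\sup_y|F_n(y)-F(y)|>t)\le2\exp(-2nt^2)$.

### A.1 Preliminaries

**Proof of Proposition 1.** Let $T=\boldsymbol b^\top X$. By (A2′) and the independence of $e$ and $X$, we have $\mathbb E[X\mid T,e]=aT$ for a vector $a$. Multiplying by $T$ and taking expectations gives $a=\Sigma\boldsymbol b/\mathbb ET^2$. Hence $\mathbb E[XF(Y)]=\kappa\Sigma\boldsymbol b$ with $\kappa=\mathbb E[TF(Y)]/\mathbb ET^2$. The rows in $\mathcal A^\star$ give $\beta^\star=\kappa\boldsymbol b$, and then the whole identity gives $\mathbb E[X\varepsilon]=0$. ∎

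Let $\mu$ be the smallest eigenvalue among the principal submatrices of $\Sigma$ of order at most $s$. The next proof uses the standard decoupling identity (Vershynin, 2018, Section 6.1).

**Lemma 1.** *Under (C1) and (C2), $\nu_s^0\le0.3\mu$ and $\mu\ge5/8$.*

*Proof.* With $\theta=\nu_s/m_s$ we have $8\theta^2(1+\theta)^2\le\phi_s<1$, which forces $\theta<0.3$. Thus $\nu_s^0\le0.3m_s^0\le0.3\mu$.

Let $u$ be a unit vector attaining $\mu$, with support of size at most $s$. Split its support into $\mathcal T$ and $\mathcal T'$ by independent fair coin tosses. Since $\Sigma_{jj}=1$ and $\|u_{\mathcal T}\|\|u_{\mathcal T'}\|\le1/2$,

$$\mu-1=\sum_{i\ne j}u_iu_j\Sigma_{ij}=4\,\mathbb E\big[u_{\mathcal T}^\top\Sigma_{\mathcal T,\mathcal T'}u_{\mathcal T'}\big]\ge-2\nu_s^0\ge-0.6\mu. \qquad∎$$

For $j\notin\mathcal A^\star$, let $\widetilde X_j$ be $X_j$ minus its $L^2$ projection on the span of $X_{\mathcal A^\star}$. These variables are needed only for Theorem 2. Let $\mathcal V$ consist of $\varepsilon$, the $X_j$ and the $\widetilde X_j$, so that $|\mathcal V|\le2p$. For

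$$0<t\le t_0:=\tfrac1{500}\min\left\{1/s,\sqrt{b^\star/s}\right\},$$

let $\mathcal E_t$ be the event that

$$\sup_y|F_n(y)-F(y)|\le t\quad\text{and}\quad|\langle V,W\rangle_n-\mathbb E[VW]|\le t\ \text{ for all }V,W\in\mathcal V .$$

**Lemma 2.** *Let $s\ge s^\star$ and assume (C1)–(C3). Then $\mathbb P(\mathcal E_t^c)\le4p\exp(-cnt^2)$, where $c>0$ depends only on $\omega$. On $\mathcal E_t$, with $m=\mu-0.002>0.6$, all $j$ and all disjoint sets $\mathcal A,\mathcal B$ of size at most $s$ satisfy*

$$\lambda_{\min}(C_{\mathcal A,\mathcal A})\ge m,\qquad\|C_{\mathcal A,\mathcal B}\|\le m/3,\qquad C_{jj}\le1.01, \tag{2}$$

*and*

$$|\langle V,z-\boldsymbol X\beta^\star\rangle_n|\le3t\quad\text{for }V=X_j\text{ or }\widetilde X_j. \tag{3}$$

*Proof.* If $\mathbb EW^2\le1$, the projection $a^\top X_{\mathcal A^\star}$ of $W$ satisfies $\mu\|a\|^2\le1$, so $\|a\|\le2$. Apply this to $W=X_j$ and to $W=F(Y)-1/2$. By (C3), the subgaussian norms of all members of $\mathcal V$ are then bounded in terms of $\omega$. Bernstein, DKW and a union bound give $\mathbb P(\mathcal E_t^c)\le10p^2\exp(-2cnt^2)$ for a suitable $c$. A probability is at most its square root, which proves the first claim.

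On $\mathcal E_t$, each block of $C-\Sigma$ with at most $s$ rows and columns has norm at most $st\le0.002$. Since $0.3\mu+0.002\le m/3$, Lemma 1 gives (2).

Finally, the $i$th entry of $z-\boldsymbol X\beta^\star$ is $\varepsilon_i+(F_n-F)(y_i)$. The variables in (3) have $\mathbb EV^2\le1$, and $\mathbb E[V\varepsilon]=0$ by Proposition 1. By Cauchy–Schwarz, the left side of (3) is at most $t+t\sqrt{1+t}\le3t$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *In the setting of Lemma 2, suppose that $\mathcal E_t$ holds, $s^\star\le|\mathcal A|\le s$ and $\mathcal A^\star\not\subseteq\mathcal A$. Then the exchange of size one lowers $L$ by more than $b^\star/100$.*

*Proof.* Write $\widehat\beta=\widehat\beta^{\mathcal A}$ and $d=d(\widehat\beta)$. The exchange removes an index $i\in\mathcal A$ with minimal $\xi_i$ and adds an index $j\notin\mathcal A$ with maximal $\zeta_j$.

Let $u$ have entries $u_i=-\widehat\beta_i$ and $u_j=d_j/C_{jj}$, and zeros elsewhere. Then $\widehat\beta+u$ is supported in the new set $\widetilde{\mathcal A}$. By (2), $|C_{ij}|\le m/3\le\frac13\sqrt{C_{ii}C_{jj}}$, so

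$$|C_{ij}u_iu_j|\le\tfrac23\sqrt{\xi_i\zeta_j}\le\tfrac13(\xi_i+\zeta_j).$$

Using (1) and $d_i=0$, we obtain

$$L(\mathcal A)-L(\widetilde{\mathcal A})\ge\zeta_j-\xi_i-C_{ij}u_iu_j\ge\tfrac23(\zeta_j-2\xi_i). \tag{4}$$

It remains to bound $\xi_i$ and $\zeta_j$. Put

$$\mathcal M=\mathcal A^\star\setminus\mathcal A,\qquad k=|\mathcal M|,\qquad h=\beta^\star-\widehat\beta,\qquad H=\|h_{\mathcal M}\|\ge\sqrt{kb^\star}.$$

We have $d=Ch+w$ with $w=d(\beta^\star)$. By (3), both $\|w_{\mathcal A}\|$ and $\|w_{\mathcal M}\|$ are at most $3\sqrt s\,t\le0.01mH$. The vector $h$ is supported in $\mathcal A\cup\mathcal M$, and $d_{\mathcal A}=0$. By (2), the rows in $\mathcal A$ therefore give

$$m\|h_{\mathcal A}\|\le\|C_{\mathcal A,\mathcal M}h_{\mathcal M}+w_{\mathcal A}\|\le0.344\,mH,$$

and the rows in $\mathcal M$ give

$$\|d_{\mathcal M}\|\ge mH-\tfrac m3\|h_{\mathcal A}\|-0.01mH\ge0.875\,mH\ge0.525H .$$

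The set $\mathcal A\setminus\mathcal A^\star$ has at least $k$ elements, and $\widehat\beta=-h$ on it. The minimum $\xi_i$ is at most the average backward importance over this set. The maximum $\zeta_j$ is at least the average forward importance over $\mathcal M$. Hence

$$\xi_i\le\frac{1.01(0.344H)^2}{2k}<0.06\frac{H^2}k,\qquad \zeta_j\ge\frac{(0.525H)^2}{2.02\,k}>0.135\frac{H^2}k .$$

By (4), the gain exceeds $0.01H^2/k\ge b^\star/100$. ∎

**Proof of Theorem 1.** Algorithm 1 stops, since $L$ strictly decreases and there are finitely many sets. At its output, the exchange of size one gains at most $\tau_s\le b^\star/100$. By Lemma 3, the output contains $\mathcal A^\star$ on $\mathcal E_{t_0}$. Lemma 2 gives the stated bound with $K=c/500^2$.

Under (C5) and (C6) we have $nt_0^2/\log p\to\infty$, so the bound tends to zero. When $s=s^\star$, the inclusion is an equality. ∎

### A.3 Proof of Theorem 2

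Let $s=s_{\max}$. Take $t=a_n\sqrt{\log p/n}$, where $a_n\to\infty$ so slowly that $t\le t_0$, $st\to0$ and $nt^2=o(\Pi)$. This is possible by (C5) and (C6). Lemma 2 gives $\mathbb P(\mathcal E_t^c)\le4p^{1-ca_n^2}=o(p^{-\alpha})$.

We work on $\mathcal E_t$ with $n$ large. By Lemma 3 and (C4′), $\widehat{\mathcal A}_{s^\star}=\mathcal A^\star$. It suffices to show that every other set $\mathcal A$ with $|\mathcal A|\le s$ has a larger GIC.

*The oracle fit.* The normal equations, (2) and (3) give

$$\|\widehat\beta^o-\beta^\star\|\le3\sqrt s\,t/m\le5\sqrt s\,t\le0.01\sqrt{b^\star}. \tag{5}$$

The oracle residual is orthogonal to the columns in $\mathcal A^\star$. For $j\notin\mathcal A^\star$ we may therefore replace $X_j$ by $\widetilde X_j$, the familiar device of partialling out. Since $|\langle\widetilde X_j,X_i\rangle_n|\le t$ for $i\in\mathcal A^\star$, (3) and (5) give

$$|d_j(\widehat\beta^o)|=|\langle\widetilde X_j,z-\boldsymbol X\widehat\beta^o\rangle_n|\le3t+\sqrt s\,t\,\|\widehat\beta^o-\beta^\star\|\le3t+5st^2\le4t. \tag{6}$$

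*A quadratic bound.* Let $\beta$ be supported in $\mathcal A^\star$, and put $u=\widehat\beta^{\mathcal A}-\beta$. Splitting $u$ between $\mathcal A$ and $\mathcal A^\star\setminus\mathcal A$ and using (2), we get $u^\top Cu\ge(m-m/3)\|u\|^2\ge0.4\|u\|^2$. By (1),

$$L(\mathcal A)-l(\beta)\ge\sum_{j\in\mathcal A\cup\mathcal A^\star}\left\{\tfrac15u_j^2-d_j(\beta)u_j\right\}, \tag{7}$$

and the $j$th term is at least $-\frac54d_j(\beta)^2$.

First take $\beta=\beta^\star$. On $\mathcal E_t$ we have $\sqrt{2l(\beta^\star)}\ge\sqrt{\sigma^2-t}-t$. So (3), (7) and (G) give

$$\sigma^2/4\le l(\beta^\star)-23st^2\le L(\mathcal A)\le l(0)\le1/8. \tag{8}$$

These bounds hold for $\mathcal A=\mathcal A^\star$ as well.

Next take $\beta=\widehat\beta^o$. The terms of (7) with $j\in\mathcal A^\star$ are nonnegative, because $d_j(\widehat\beta^o)=0$. Those with $j\in\mathcal A^\star\setminus\mathcal A$ equal $(\widehat\beta_j^o)^2/5$, which is at least $b^\star/6$ by (5). With (6), this gives

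$$L(\mathcal A)-L(\mathcal A^\star)\ge\tfrac16b^\star|\mathcal A^\star\setminus\mathcal A|-20t^2|\mathcal A\setminus\mathcal A^\star|. \tag{9}$$

*The criterion.* Apply $\log x\ge1-1/x$ to $x=L(\mathcal A)/L(\mathcal A^\star)$, and use (8) and (9):

$$\operatorname{GIC}(\mathcal A)-\operatorname{GIC}(\mathcal A^\star)\ge\left(\tfrac43nb^\star-\Pi\right)|\mathcal A^\star\setminus\mathcal A|+\left(\Pi-\frac{80nt^2}{\sigma^2}\right)|\mathcal A\setminus\mathcal A^\star| .$$

Both coefficients are positive, by (G) and $nt^2=o(\Pi)$. The right side is therefore positive whenever $\mathcal A\ne\mathcal A^\star$. ∎
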